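**Highlights**

Claude

*Autonomous unpublished manuscript*

- The Hand–Till AUC and the macro-averaged AUC are compared by computational cost, for Gaussian features, arbitrary labels and a linear benchmark.
- The statistical query exponent of each metric is determined up to absolute constant factors, for any three or more classes and sufficiently small error.
- The exponent is logarithmic in $1/\epsilon$ for the macro average. For the Hand–Till AUC, a class imbalance $\Delta$ adds $\Delta^2/\epsilon^2$.
- When every class can be ranked better than chance by a fixed margin below $1/4$, the additional term becomes $\Delta^2/\epsilon$.

# The computational price of class imbalance in multi-class AUC optimization with Gaussian features

**Abstract**

The Hand–Till measure $AUC_M$ is often preferred to the one-vs-all average $AUC_{macro}$ on imbalanced data. We determine what this choice costs in computation. The features are standard Gaussian in $\mathbb R^d$, the labels are arbitrary, and there are at least three classes with known priors. A learner may output any scoring functions and must come within $\epsilon$ of the best linear ones. Let $\Delta$ be the total variation distance of the priors from uniform. For fixed $\epsilon$ below an absolute constant and below the smallest prior, the statistical query complexity as $d\to\infty$ is $d^{\Theta(\log(1/\epsilon)+\Delta^2/\epsilon^2)}$ for $AUC_M$ and $d^{\Theta(\log(1/\epsilon))}$ for $AUC_{macro}$, with absolute constants. Suppose in addition that every class has a linear score with AUC at least $1/2+\gamma$, where $0<\gamma<1/4$. The complexities then become $d^{\Theta(1+\Delta^2/\epsilon)}$ and $d^{O(1)}$ for small $\epsilon$, with constants depending on $\gamma$ and on a lower bound for the priors. One algorithm attains all the upper bounds. Under the continuous LWE assumption, no algorithm optimizes $AUC_M$ in time polynomial in $d$ and $1/\epsilon$, for any fixed non-uniform rational priors.

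*Keywords:* Area Under the ROC Curve (AUC), Multi-class AUC Optimization, Imbalanced Datasets, Agnostic Learning, Statistical Queries

## 1. Introduction

The Area Under the ROC Curve (AUC) has two common multi-class extensions. The macro average $AUC_{macro}$ compares each class with the union of the others. The measure $AUC_M$ of Hand and Till [2] gives all pairs of classes the same weight. Yang, Zhang, Lu, Zhang and Kalui [1] showed that the two agree under uniform priors, and that $AUC_{macro}$ otherwise discounts comparisons with minority classes. They therefore recommended $AUC_M$. They also placed both metrics in one weighted objective and solved its square surrogate with extreme learning machines (ELM).

The two resulting algorithms have the same running time, so the better metric appears to be free. That comparison concerns the surrogate, however. Later work proved consistency and imbalance-aware generalization bounds for $AUC_M$ [3], but these results do not bound the computation needed to reach a given value of the true metric. Worst-case hardness does not separate the metrics either, since binary linear AUC optimization is already NP-hard on arbitrary data [4].

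The standard setting for a finer comparison is agnostic learning with Gaussian features. For classification by halfspaces, polynomial regression reaches excess error $\epsilon$ in time $d^{O(1/\epsilon^2)}$ [5, 6]. This exponent is optimal for statistical query (SQ) algorithms [7], and it was recently attained by a proper learner [8]. A linear score orders two points by a halfspace in their difference, so polynomial regression can also be applied to pairs. That approach treats the two metrics alike, and the lower bound in [7] concerns a different loss. We know of no earlier result that separates the metrics computationally.

Our contributions, all for Gaussian features and a linear benchmark, are as follows.

- We determine the exponent of $d$ in the SQ complexity of both metrics, up to constant factors, as a function of the error and the class imbalance (Theorem 1). The lower bounds allow arbitrary scoring functions.
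- We give an algorithm for the weighted objective that attains these exponents (Theorem 2).
- We show that the hardness of $AUC_M$ extends to all polynomial-time algorithms under the continuous LWE assumption (Theorem 3).

The separation has a simple source. By the classical rank-sum identity, $AUC_{macro}$ is linear in the class densities. The measure $AUC_M$ has an additional bilinear term whose size is governed by the imbalance. This term responds to fine oscillations of the class densities that low-order moments cannot detect.

Several of our tools come from earlier work. Dimension reduction by a gradient matrix is due to [9], and iterative enlargement of the subspace appears in [10]. Hiding a direction by moment matching is the method of [11, 7]. Reductions from continuous LWE [12] to Gaussian learning problems appear in [13, 14]. Our hard instances are a continuous form of non-transitive dice, whose effect on rank statistics in unbalanced designs is discussed in [15].

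Section 2 fixes the notation and states the main theorem. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds. Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

Let $X\sim N(0,I_d)$ have label $Y\in\{1,\dots,n_c\}$, where $n_c\ge3$. The priors $p_l=\mathbb P(Y=l)$ are known. The letter $Z$ denotes a standard normal variable, with density $\varphi$ and distribution function $\Phi$. We write $X'$ and $Z'$ for independent copies. Norms and expectations of functions refer to the Gaussian measure. The positive constants $c,C$ are absolute unless stated otherwise.

*Table 1: mathematical nomenclature*

| notation | interpretation |
|---|---|
| $\rho$ | a positive lower bound on all priors |
| $\Delta$ | the imbalance $\frac12\sum_l\lvert p_l-1/n_c\rvert$ |
| $f_l(x)$ | $\mathbb P(Y=l\mid X=x)/p_l$, the density of class $l$ relative to the Gaussian |
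| $s_i$ | the scoring function of class $i$ |
| $h_n$ | the orthonormal Hermite polynomial of degree $n$ |

An *instance* is any measurable family $(f_l)$ with
$$f_l\ge0,\qquad \mathbb Ef_l=1,\qquad \sum_lp_lf_l\equiv1. \tag{1}$$
In particular, $f_l\le1/\rho$ and $\|f_l\|_2\le\rho^{-1/2}$.

### 2.2. The weighted multi-class objective

Let $\chi(t)=I[t>0]+\frac12I[t=0]$. For a score $s$, define
$$B_s(g,g')=\mathbb E\big[g(X)\,g'(X')\,\chi(s(X)-s(X'))\big].$$
Thus $B_s(f_i,f_j)$ is the AUC of $s$ for class $i$ against class $j$. We identify a unit vector $w$ with the score $w\cdot x$. Directly from the definition,
$$B_s(g,g')+B_s(g',g)=\mathbb Eg\,\mathbb Eg',\qquad B_w(g,1)=\mathbb E[g(X)\Phi(w\cdot X)]. \tag{2}$$

Following [1], we consider weighted objectives. Take weights $\alpha_{ij}\ge\rho$ with $\sum_{j\ne i}\alpha_{ij}=1$, and put
$$A_i(s)=\sum_{j\ne i}\alpha_{ij}B_s(f_i,f_j),\qquad A_i^*=\max_{|w|=1}A_i(w).$$
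The objective is $\frac1{n_c}\sum_iA_i(s_i)$. It is $AUC_M$ when $\alpha_{ij}=1/(n_c-1)$, and $AUC_{macro}$ when $\alpha_{ij}=p_j/(1-p_i)$.

Scores $s_1,\dots,s_{n_c}$ are *$\epsilon$-optimal* if their objective is at least $\frac1{n_c}\sum_iA_i^*-\epsilon$. An instance is *$\gamma$-informative* if $A_i^*\ge\frac12+\gamma$ for every $i$.

The distance of the weights from the macro weights is measured by
$$\kappa=\max_i\ \frac12\sum_{j\ne i}\big|(1-p_i)\alpha_{ij}-p_j\big|\ \in[0,1].$$
For $AUC_{macro}$ we have $\kappa=0$. For $AUC_M$ we have $\kappa\le\Delta$, by the triangle inequality through $1/n_c$.

### 2.3. The computational model and the main result

An SQ algorithm [16] adaptively chooses functions $\phi(x,y)\in[-1,1]$. For each one it receives $\mathbb E\phi(X,Y)$, up to an adversarial error called the tolerance. The ELM algorithms of [1] use only class-wise first and second moments of the hidden features, so with bounded activations they can be run in this model.

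Fix the priors and $\epsilon$. Let $\mathrm{ex}_M(\epsilon)$ be the infimum of all $\beta>0$ with the following property: for all large $d$, some randomized algorithm makes at most $d^\beta$ queries of tolerance $d^{-\beta}$ and, on every instance, returns $\epsilon$-optimal scores for $AUC_M$ with probability at least $2/3$. Define $\mathrm{ex}_{macro}$ in the same way. A superscript $\gamma$ restricts the requirement to $\gamma$-informative instances.

**Theorem 1.** *Let $n_c\ge3$ and let all priors be at least $\rho$.*

*(a) There are absolute constants $c,C,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$,*
$$c\Big(\log\frac1\epsilon+\frac{\Delta^2}{\epsilon^2}\Big)\le\mathrm{ex}_M(\epsilon)\le C\Big(\log\frac1{\rho\epsilon}+\frac{\Delta^2}{\epsilon^2}\Big),$$
$$c\log\frac1\epsilon\le\mathrm{ex}_{macro}(\epsilon)\le C\log\frac1{\rho\epsilon}.$$
*In particular, the bounds match up to absolute constants when also $\epsilon\le\rho$.*

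*(b) Let $0<\gamma<1/4$. There are $c,C>0$, depending only on $\rho$ and $\gamma$, such that, for $\epsilon\le\gamma/2$,*
$$c\Big(1+\frac{\Delta^2}\epsilon\Big)\le\mathrm{ex}^\gamma_M(\epsilon)\le C\Big(1+\frac{\Delta^2}\epsilon\Big),\qquad \mathrm{ex}^\gamma_{macro}(\epsilon)\le C.$$

### 2.4. Brief review of Gaussian analysis

We use the following standard identities [17]. For $\sigma\in[0,1]$ and $\bar\sigma=\sqrt{1-\sigma^2}$,
$$h_n(\bar\sigma x+\sigma y)=\sum_{k=0}^n\binom nk^{1/2}\bar\sigma^{\,n-k}\sigma^k\,h_{n-k}(x)h_k(y). \tag{3}$$
For real $\omega$,
$$\big|\mathbb E[e^{\mathrm i\omega Z}h_n(Z)]\big|^2=\mathbb P\big(\mathrm{Poisson}(\omega^2)=n\big). \tag{4}$$
A polynomial $P$ of degree at most $K$ satisfies $\|P\|_4\le3^{K/2}\|P\|_2$ by hypercontractivity. Hölder's inequality then gives $\|P\|_2\le3^K\|P\|_1$.

Since $\mathbb E\Phi(Z+t)=\Phi(t/\sqrt2)$, integration by parts yields
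$$\big|\mathbb E[\Phi(Z)h_n(Z)]\big|=2^{-n/2}|\Phi^{(n)}(0)|/\sqrt{n!}\le2^{-n/2}. \tag{5}$$

For a centered function $g=\sum_{n\ge1}g_nh_n$ of one variable, set $\|g\|_-^2=\sum_ng_n^2/n$. Let $B$ denote the form $B_s$ for the score $s(z)=z$. We have $\int_t^\infty h_n\varphi=h_{n-1}(t)\varphi(t)/\sqrt n$, so Cauchy–Schwarz gives
$$|B(g,g')|=|B(g',g)|\le\|g\|_-\|g'\|_2. \tag{6}$$

Finally, we use Esseen's inequality [18, Chapter V]. Let $F,G$ be distribution functions with characteristic functions $\hat F,\hat G$, and suppose $G'\le m$. Then, for every $T>0$,
$$\sup|F-G|\le C\int_{-T}^T\frac{|\hat F(\omega)-\hat G(\omega)|}{|\omega|}\,d\omega+\frac{Cm}T. \tag{7}$$

## 3. Proposed algorithm

The algorithm grows a subspace $V$. It examines moments of high degree $L$ along directions in $V$, but only of degree $K$ in the remaining directions. The exponent of $d$ therefore depends on $K$ alone.

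---

**Algorithm 1: $SUB^{AUC}$**

**Input:** $\epsilon\in(0,1)$ and an integer $K\ge2\log(1/\rho)$.
**Output:** scores $s_1,\dots,s_{n_c}$.

1. Set $\delta=\rho^2\epsilon/(100K)$ and $L=\lceil1/(\rho\delta^2)\rceil$. Let $V$ be any line through the origin.
2. Let $\mathcal U$ be a $\delta$-net of the unit sphere of $V$, and let $\Pi$ be the projection onto $V^\perp$. For $u\in\mathcal U$, let $P_{l,u}$ be the orthogonal projection of $f_l$ onto the span of the functions $h_j(u\cdot x)\pi(\Pi x)$, where $j\le L$ and $\pi$ is a polynomial of degree at most $K$. Estimate
$$M_u=\sum_l\mathbb E\big[(\Pi\nabla P_{l,u})(\Pi\nabla P_{l,u})^\top\big],$$
as a symmetric operator on $V^\perp$, within $\delta^2$ in operator norm.
3. If some estimate has an eigenvalue above $2\delta^2$, add a corresponding unit eigenvector to $V$ and return to Step 2.
4. Cut $\mathbb R$ into $\lceil1/\delta\rceil$ intervals, called cells, of equal Gaussian mass. For each $i$ and $u\in\mathcal U$, estimate the cell probabilities of $u\cdot X$ under the densities $f_i$ and $\sum_{j\ne i}\alpha_{ij}f_j$. Use nonnegative vectors $\hat F$ and $\hat Q$, each with $\ell_1$ error at most $\delta$. Give cell $a$ the score $\hat F_a/(\hat F_a+\hat Q_a)$, with $0/0=0$.
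5. For each $i$, return the score from Step 4 with the largest estimated AUC.

---

Each returned score is a network with one hidden layer of hard-limit neurons. Unlike in an ELM, its input direction is learned.

**Theorem 2.** *Algorithm 1 can be implemented so that its running time, number of queries and inverse tolerance are at most $2^{\mathrm{poly}(K/(\rho\epsilon))}d^{O(K)}$. Its output is $\epsilon$-optimal in each of the following cases.*

*(a) $K\ge C\big(\log\frac1{\rho\epsilon}+\kappa^2/\epsilon^2\big)$, where $C$ is absolute.*

*(b) The instance is $\gamma$-informative, $\epsilon\le\gamma$, and $K\ge C(1+\kappa^2/\epsilon)$, where $C$ depends only on $\rho$ and $\gamma$.*

Answering each query with a fresh sample gives an ordinary learning algorithm with time and sample bounds of the same form. The next lemma proves the complexity bound, and Section 4 proves optimality.

**Lemma 1.** *Algorithm 1 has the stated complexity. When it reaches Step 4, all classes $l$, all $u\in\mathcal U$ and all unit vectors $v\perp V$ satisfy*
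$$\sum_{j\le L}\ \sum_{1\le k\le K}\big(\mathbb E[f_l(X)\,h_j(u\cdot X)\,h_k(v\cdot X)]\big)^2\le3\delta^2. \tag{8}$$

*Proof.* Choose an orthonormal basis that contains $u$ and $v$ and whose members lie in $V$ or $V^\perp$. In this basis, $\mathbb E(\partial_vP)^2$ is the sum of the squared Hermite coefficients of $P$, each multiplied by its degree in $v$. Consequently,
$$\text{left side of (8)}\ \le\ v^\top M_uv\ \le\ \sum_l\mathbb E\big(\partial_vf_l^{\le L+K}\big)^2,$$
where the superscript denotes truncation by total degree. At termination $v^\top M_uv\le3\delta^2$, which proves (8).

The vectors added in Step 3 are orthonormal, and each makes the right side exceed $\delta^2$. Over an orthonormal family, the right sides sum to at most
$$\sum_l\mathbb E|\nabla f_l^{\le L+K}|^2\le n_c(L+K)/\rho.$$
So the number of rounds and $\dim V$ are polynomial in $K/(\rho\epsilon)$, and the nets can be chosen of size exponential in such a polynomial.

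Each $M_u$ is a quadratic function of at most $n_c(L+1)(d+1)^K$ coefficients. Each coefficient has the form $\mathbb E[I[Y=l]H(X)]/p_l$ with $\|H\|_2=1$. Clipping $H$ at height $\Lambda$ changes it by at most $1/(\rho\Lambda)$. Bounded queries of tolerance $\mathrm{poly}(\delta)(d+1)^{-O(K)}$ therefore suffice. Step 4 uses only indicator queries. □

## 4. Analysis of $SUB^{AUC}$

### 4.1. Replacing the unexplored direction by noise

Fix the final $V$. Let $w=\bar\sigma u+\sigma v$, where $u\in\mathcal U$ and $v\perp V$ is a unit vector, and put $\bar f_l=\mathbb E[f_l\mid u\cdot X]$. Under the density $\bar f_l$, the variable $v\cdot X$ is independent noise. Hence $B_w(\bar f_i,\bar f_j)$ is the AUC of the randomized score $\bar\sigma\,u\cdot X+\sigma Z$ on the original instance. Define
$$D_{ij}=B_w(f_i,f_j)-B_w(\bar f_i,\bar f_j),\qquad S_i=B_w(f_i,1)-B_w(\bar f_i,1).$$
All these quantities vanish when $\sigma=0$, and in that case no $v$ is needed.

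**Lemma 2.** *For all $i,j$,*
$$|S_i|\le2\delta+C\rho^{-1/2}\sigma^22^{-K/3},\qquad |D_{ij}|\le\frac{4\delta}\rho+\frac{C\min\{1,\sigma/\rho\}}{\sqrt K}.$$

*Proof.* Let $f$ be one of the class densities, and set $b_{jk}=\mathbb E[f\,h_j(u\cdot X)h_k(v\cdot X)]$. Write
$$\mathbb E[f-\bar f\mid w\cdot X]=g^{lo}+g^{hi},$$
where $g^{lo}$ comes from the terms with $1\le k\le K$ and $g^{hi}$ from those with $k>K$. By (3) and Cauchy–Schwarz, their Hermite coefficients satisfy
$$(g^{lo}_n)^2\le\sum_{1\le k\le K}b_{n-k,k}^2,\qquad (g^{hi}_n)^2\le\mathbb P\big(\mathrm{Bin}(n,\sigma^2)>K\big)\sum_kb_{n-k,k}^2. \tag{9}$$
Separating the terms with $n-k\le L$ and using (8) gives $\|g^{lo}\|_-^2\le3\delta^2+1/(\rho L)$. By Markov's inequality, the binomial probability is at most $n\sigma^2/K$. Hence
$$\|g^{lo}\|_-\le2\delta,\qquad\|g^{hi}\|_-\le\sigma/\sqrt{\rho K}. \tag{10}$$

The binomial probability is also at most $n^2\sigma^4$, and it is zero for $n\le K$. So (2), (5) and (6) give
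$$|S_i|\le2\delta+\rho^{-1/2}\sigma^2\sum_{n>K}n2^{-n/2},$$
which proves the first claim.

Changing the two arguments of $B_w$ one at a time, (6) and (10) give
$$|D_{ij}|\le4\delta/\rho+2\sigma/(\rho\sqrt K).$$
This proves the second claim when $\sigma\le\rho$.

Now let $\sigma>\rho$. Let $F$ and $G$ be the distribution functions of $w\cdot X$ under $f$ and $\bar f$. The Gaussian noise gives $G'\le1/\sigma$. Put $T=\sqrt K/(e\sigma)$. We apply (4) and Cauchy–Schwarz, in the variable $w\cdot X$ for the low part and in the variable $v\cdot X$ for the high part:
$$|\hat F(\omega)-\hat G(\omega)|\le|\omega|\,\|g^{lo}\|_-+\rho^{-1/2}\,\mathbb P\big(\mathrm{Poisson}(\omega^2\sigma^2)>K\big)^{1/2}.$$
A Poisson variable with mean $\lambda$ exceeds $K$ with probability at most $(e\lambda/K)^K$. The right side is therefore at most
$$2\delta|\omega|+\rho^{-1/2}e^{-K/2}(|\omega|/T)^K.$$
By (7),
$$\sup|F-G|\le C\Big(\delta T+\rho^{-1/2}e^{-K/2}+\frac1{\sigma T}\Big)\le\frac C{\sqrt K},$$
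where we used $\delta\le\rho/K$ and $K\ge2\log(1/\rho)$. Finally, $|D_{ij}|$ is at most the sum of these distances for classes $i$ and $j$. □

The errors $D_{ij}$ decay slowly in $K$. The next lemma shows that they enter the objective only through $\kappa$.

**Lemma 3.** *Let $S=\max_l|S_l|$ and $D=\max_{j,l}|D_{jl}|$. For every $i$,*
$$\Big|\sum_{j\ne i}\alpha_{ij}D_{ij}\Big|\le5S/\rho+4\kappa D.$$

*Proof.* By (1) and (2), $D_{ij}=-D_{ji}$ and $\sum_jp_jD_{ij}=S_i$. Therefore
$$\sum_{j\ne i}\alpha_{ij}D_{ij}=\frac{S_i}{1-p_i}+\sum_{j\ne i}\Big(\alpha_{ij}-\frac{p_j}{1-p_i}\Big)D_{ij}.$$
The first term is at most $S/\rho$ in absolute value. The absolute coefficients in the sum add up to at most $\min\{2,\,2\kappa/(1-p_i)\}$. This settles the case $p_i\le1/2$.

If $p_i>1/2$, the identity $p_iD_{ji}=S_j-\sum_{l\ne i}p_lD_{jl}$ gives $|D_{ij}|\le2S+2(1-p_i)D$. The sum is then at most $4S+4\kappa D$ in absolute value. □

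### 4.2. The gain from removing the noise

**Lemma 4.** *Let $F,Q$ be probability densities relative to $N(0,1)$, with $F,Q\le1/\rho$ and $F+Q\ge\rho$. For $F$ against $Q$, let $A^\sharp$ be the largest AUC of any score. Let $A^\sigma$ be the AUC of the score $\bar\sigma z$ with independent $N(0,\sigma^2)$ noise added. Then $A^\sharp\ge A^\sigma$. If $A^\sharp\ge(1+\gamma)/2$, then*
$$A^\sharp-A^\sigma\ge c_1\sigma^2,$$
*where $c_1>0$ depends only on $\rho$ and $\gamma$.*

*Proof.* We may assume $\sigma>0$. Constants in this proof may depend on $\rho$ and $\gamma$. Put $\ell=F/(F+Q)$ and
$$W(z,z')=F(z)Q(z')-Q(z)F(z').$$
Then $W$ equals $\ell(z)-\ell(z')$ times a factor between $\rho^2$ and $4\rho^{-2}$. Symmetrizing in $Z$ and $Z'$ shows that the score $\ell$ is optimal and that
$$A^\sharp=\frac12+\frac14\mathbb E|W|,\qquad A^\sigma=\frac12+\frac12\mathbb E\Big[W\Big(\Phi\Big(\frac{\bar\sigma(Z-Z')}{\sigma\sqrt2}\Big)-\frac12\Big)\Big].$$
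It follows that
$$A^\sharp-A^\sigma\ge\tfrac12\Phi(-\sqrt2)\ \mathbb E\big[|W|\,I[\,|Z-Z'|\le2\sigma]\big]\ge0. \tag{11}$$

Suppose that $A^\sharp\ge(1+\gamma)/2$, so that $\mathbb E|W|\ge2\gamma$. Choose $J=[-T,T]$, with $T=T(\rho,\gamma)\ge1$, so that the complement of $J^2$ contributes at most $\gamma$ to $\mathbb E|W|$. The Lebesgue mean of $|\ell(z)-\ell(z')|$ over $J^2$ is then at least a constant $c$.

Cut $J$ into at least two intervals of a common length in $[\sigma/2,\sigma]$. Let $m_{ab}$ be the mean of $|\ell(z)-\ell(z')|$ with $z$ in interval $a$ and $z'$ in interval $b$. The triangle inequality gives $m_{ab}\le2\sum_km_{k,k+1}$ for all $a,b$, including $a=b$. Hence $\sum_km_{k,k+1}\ge c/2$.

Products of consecutive intervals are disjoint, have area at least $\sigma^2/4$, and lie in the band $|z-z'|\le2\sigma$. The Gaussian density is bounded below on $J^2$. So (11) proves the claim. □

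### 4.3. Optimality of the output

*Proof of Theorem 2.* Fix $i$. Write a maximizer of $A_i(w)$ as $\bar\sigma u^*+\sigma v$, with unit vectors $u^*\in V$ and $v\perp V$. Replace $u^*$ by its nearest point $u\in\mathcal U$. Two directions order a Gaussian pair differently with probability equal to their angle divided by $\pi$, so this loses at most $\delta/\rho^2$.

Lemmas 2 and 3 compare the resulting direction with the randomized score $\bar\sigma\,u\cdot X+\sigma Z$.

Let $F$ and $Q$ be the averages of $\bar f_i$ and $\sum_{j\ne i}\alpha_{ij}\bar f_j$ over the cells of Step 4. Averaging moves each distribution function by at most $\delta/\rho$. It therefore changes the AUC of the randomized score by at most $2\delta/\rho$. Moreover, $F+Q\ge\rho$ because $\alpha_{ij}\ge\rho$ and $\sum_lf_l\ge1$. Thus Lemma 4 applies to $F$ and $Q$.

The number $A^\sharp$ is the best value of $A_i$ among scores that are constant on these cells. Every estimated AUC is accurate within $3\delta$, and the rule in Step 4 maximizes the estimate. So $A_i(s_i)\ge A^\sharp-6\delta$.

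All the terms involving $\delta$ add up to at most $35\delta/\rho^2\le\epsilon/4$. We obtain
$$A_i^*-A^\sigma\le\mathcal E,\qquad A_i^*-A_i(s_i)\le\mathcal E-(A^\sharp-A^\sigma), \tag{12}$$
where
$$\mathcal E=\frac\epsilon4+C\rho^{-3/2}\sigma^22^{-K/3}+\frac{C\kappa\min\{1,\sigma/\rho\}}{\sqrt K}.$$

In case (a), $\mathcal E\le\epsilon$, and the result follows from $A^\sharp\ge A^\sigma$.

In case (b), take the constant in the bound on $K$ so large that $\mathcal E\le\gamma/2$ and $C\rho^{-3/2}2^{-K/3}\le c_1/2$. The first inequality in (12) gives $A^\sharp\ge A^\sigma\ge(1+\gamma)/2$. The second inequality and Lemma 4 then give
$$A_i^*-A_i(s_i)\le\frac\epsilon4-\frac{c_1}2\sigma^2+\frac{C\kappa\sigma}{\rho\sqrt K}\le\frac\epsilon4+\frac{C^2\kappa^2}{2c_1\rho^2K}\le\epsilon.\qquad\square$$

## 5. Lower bounds

### 5.1. Hiding a direction

**Lemma 5.** *Let $f^0(x_0)$ and $f^1(x_0,z)$ be instances in dimensions one and two. Suppose that, for all $l$ and $x_0$, the function $f_l^1(x_0,\cdot)-f_l^0(x_0)$ is orthogonal to all polynomials of degree at most $K$. Suppose also that the best linear objective on $f^1$ exceeds the objective of every tuple of scores on $f^0$ by at least $2\epsilon$.*

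*Then the exponent is at least $(K+1)/6$, even on the instances*
$$f^v(x_0,\tilde x)=f^1(x_0,v\cdot\tilde x),\qquad v\in\mathbb R^{d-1},\ |v|=1.$$

*Proof.* Implied constants here may depend on everything except $d$. Let $v,v'$ be independent uniform unit vectors, and put $g_l^v=f_l^v-f_l^0$. Expanding in $z$ gives $|\langle g_l^v,g_l^{v'}\rangle|=O(|v\cdot v'|^{K+1})$. For every fixed $\phi$ with $\|\phi\|_2\le1$, Cauchy–Schwarz in the tensor square gives
$$\mathbb E_v\langle\phi,g_l^v\rangle^2\le\big(\mathbb E_{v,v'}\langle g_l^v,g_l^{v'}\rangle^2\big)^{1/2}=O\big(d^{-(K+1)/2}\big). \tag{13}$$

Answer all queries with their exact values under $f^0$. The queries and the output are then independent of $v$. By (13), Markov's inequality and a union bound, all answers are valid for $f^v$ except with probability $O(d^{3\beta-(K+1)/2})$. This tends to zero if $\beta<(K+1)/6$.

For an output score $s$,
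$$B_s(f_i^v,f_j^v)-B_s(f_i^0,f_j^0)=B_s(g_i^v,f_j^v)+B_s(f_i^0,g_j^v).$$
The first term is at most $\rho^{-1}\mathbb E_{X'}|\langle g_i^v,\chi(s(\cdot)-s(X'))\rangle|$ in absolute value. Its mean over $v$ tends to zero by (13), and the second term is treated in the same way. So, with probability tending to one, the output's objective on $f^v$ differs from its objective on $f^0$ by less than $\epsilon$. Such an output is not $\epsilon$-optimal. □

A fast oscillation almost satisfies the moment condition, and a small correction makes it exact.

**Lemma 6.** *Let $K\ge1$ and $R=5\sqrt K$. There is a function $\Xi:\mathbb R\to\mathbb C$, orthogonal to all polynomials of degree at most $K$, such that $|\Xi(z)-e^{\mathrm iRz}|\le e^{-8K}$ for all $z$.*

*Proof.* Chernoff's bound gives
$$\mathbb P(\mathrm{Poisson}(R^2)\le K)\le e^{2K-(1-e^{-2})R^2}\le e^{-19.6K}.$$
By (4), every real polynomial $P$ of degree at most $K$ therefore satisfies
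$$|\mathbb E[e^{\mathrm iRZ}P(Z)]|\le e^{-9.8K}\,3^K\|P\|_1\le e^{-8.7K}\|P\|_1.$$
By the Hahn–Banach theorem, the real and imaginary parts of this functional are represented by functions bounded by $e^{-8.7K}$. Subtract these functions from $\cos Rz$ and $\sin Rz$. □

### 5.2. The hard instances for $AUC_M$

**The base instance.** Fix $t\in[0,1)$. Split the classes into an upper group of size $\lfloor n_c/2\rfloor$ and a lower group containing the rest. Set $o_l=1$ on the upper group and $o_l=-1$ on the lower group. Let $P$ be the total prior of the upper group, and let $H$ be the upper half-line of Gaussian mass $P$. According to its group, class $l$ has density $f_l^0$ equal to
$$f_+=1-t+\frac{t\,I[x_0\in H]}P\qquad\text{or}\qquad f_-=1-t+\frac{t\,I[x_0\notin H]}{1-P}.$$

For a unit vector $w$ with first coordinate $w_0\ge0$, put $\lambda=w_0/\sqrt{2-w_0^2}$. Since $Pf_++(1-P)f_-=1$, (2) gives
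$$B_w(f_+,f_-)=\frac{\mathbb E[f_+(Z)\Phi(\lambda Z)]-P/2}{1-P}\ \ge\ \frac{1+t}2-\frac{2t}\rho(1-\lambda), \tag{14}$$
with equality at $w_0=1$. Here we used $|\Phi(\lambda z)-\Phi(z)|\le(1-\lambda)|z|$ and $P(1-P)\ge\rho/2$.

The likelihood ratio of class $i$ against its competitors is nondecreasing in $o_ix_0$. So $o_ix_0$ is optimal among all scores. At least half of the competitors belong to the other group, and therefore
$$A_i(o_ix_0)\ge\frac12+\frac t4. \tag{15}$$
Let $A^0$ denote the optimal value of $AUC_M$ on the base instance.

**The perturbation.** Let $\xi$ be a vertex of the polytope
$$\Big\{\xi\in[-1,1]^{n_c}:\ \sum_l\xi_l=0,\ \ \sum_lp_l\xi_l=0\Big\}.$$
At least $n_c-2$ of its coordinates equal $\pm1$. This is where three classes are needed. Replacing $\xi$ by $-\xi$ if necessary, we have
$$\frac1{n_c}\sum_i|\xi_i|\ge\frac13,\qquad\frac1{n_c}\sum_i(o_i\xi_i)_+\ge\frac16. \tag{16}$$

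Let $\mathcal M=\{l:p_l<1/n_c\}$ be the set of minority classes, and put $\zeta_l=I[l\in\mathcal M]-\sum_{j\in\mathcal M}p_j$. Then
$$|\zeta_l|\le1,\qquad\sum_lp_l\zeta_l=0,\qquad\sum_l\zeta_l=n_c\Delta.$$

For $N\ge R$, define
$$a=\mathrm{Im}\big(e^{\mathrm iNx_0}\Xi(z)\big),\qquad b=\mathrm{Re}\big(e^{\mathrm iNx_0}\Xi(z)\big),$$
$$f_l^1=f_l^0+\tau(\xi_la+\zeta_lb),\qquad|\tau|=\frac{1-t}4. \tag{17}$$
Since $|a|,|b|\le2$, this family satisfies (1). By Lemma 6 it also satisfies the moment condition of Lemma 5. In particular, $\mathbb E[f^1_l\mid x_0]=f_l^0$. So (15) still holds, and $f^1$ is $(t/4)$-informative.

**Lemma 7.** *There is an absolute constant $K_0$ with the following property. For $K\ge K_0$ and one of the two signs of $\tau$, the best linear value of $AUC_M$ on $f^1$ is at least*
$$A^0+\frac{\tau^2\Delta}{120N}-\frac{2tR^2}{\rho N^2}.$$

*Proof.* Put $\nu=\sqrt{N^2+R^2}$ and $w=(N,R)/\nu$. We first show that
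$$B_w(a,b)\ge\frac1{20N}. \tag{18}$$
If $\Xi(z)$ were exactly $e^{\mathrm iRz}$, the left side would be
$$\mathbb E\big[\sin(\nu Z)\cos(\nu Z')I[Z>Z']\big]=\frac1{4\sqrt\pi}\int_0^\infty\sin(\nu y)e^{-y^2/4}\,dy=\frac1{4\sqrt\pi\,\nu}+O(\nu^{-2}).$$
The first equality holds because $Z+Z'$ is symmetric and independent of $Z-Z'$. The second follows from two integrations by parts.

To bound the effect of the correction, fix all variables except the coordinate $x_0$ of the corrected factor. That coordinate is integrated over a half-line, on which $|\int e^{\mathrm iNx}\varphi(x)\,dx|\le2/N$. The correction therefore contributes $O(e^{-8K}/N)$. Since $5\sqrt K\le N\le\nu\le\sqrt2N$, (18) holds for large $K$.

Give class $i$ the score $o_iw$ if $o_i\xi_i>0$, and the score $o_ix_0$ otherwise. A class of the second kind keeps its base value exactly. For a class of the first kind, $A_i$ is a quadratic polynomial in $\tau$.

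In (14) we have $\lambda=N/\sqrt{N^2+2R^2}\ge1-R^2/N^2$. So the constant term is at least the base value minus $2tR^2/(\rho N^2)$.

The functions $a$ and $b$ are centered. By (2), $B_w(a,a)=B_w(b,b)=0$ and $B_w(b,a)=B_{-w}(a,b)=-B_w(a,b)$. Hence the coefficient of $\tau^2$ is
$$\frac{o_i}{n_c-1}\sum_{j\ne i}(\xi_i\zeta_j-\zeta_i\xi_j)\,B_w(a,b)=\frac{n_c}{n_c-1}\,o_i\xi_i\,\Delta\,B_w(a,b).$$

Average over the classes, and choose the sign of $\tau$ that makes the total linear term nonnegative. Now (16) and (18) give the result. □

### 5.3. Proof of Theorem 1

The upper bounds follow from Theorem 2, with $\kappa\le\Delta$ for $AUC_M$ and $\kappa=0$ for $AUC_{macro}$. Each lower bound is an application of Lemma 5.

*The term $\log(1/\epsilon)$.* Take $f_l^0=1$ and $f_l^1=1+\frac12\xi_l\,\mathrm{Im}\,\Xi(z)$. Analytic continuation of $\mathbb E[e^{yZ}\Phi(Z)]=e^{y^2/2}\Phi(y/\sqrt2)$ gives
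$$\mathbb E[\sin(RZ)\Phi(Z)]=\frac{e^{-R^2/2}}{\sqrt{2\pi}}\int_0^{R/\sqrt2}e^{y^2/2}\,dy\ge\frac{c\,e^{-R^2/4}}R.$$
So $m=\mathbb E[\mathrm{Im}\,\Xi(Z)\,\Phi(Z)]$ is at least $e^{-7K}$ for large $K$. By (2), the score $z$ satisfies
$$A_i(z)=\frac12+\frac m2\Big(\xi_i-\sum_{j\ne i}\alpha_{ij}\xi_j\Big).$$
The bracket equals $\xi_in_c/(n_c-1)$ for $AUC_M$ and $\xi_i/(1-p_i)$ for $AUC_{macro}$. Let each class use the better of $z$ and $-z$. By (16), both objectives are then at least $\frac12+\frac16e^{-7K}$, whereas all scores have value $\frac12$ on $f^0$. Lemma 5 applies with $K=\lfloor c\log(1/\epsilon)\rfloor$.

*The term $\Delta^2/\epsilon^2$.* Take $t=0$ and $N=R$ in Lemma 7. The gap is at least $c\Delta/\sqrt K$. Lemma 5 therefore applies with $K=\lfloor c'\Delta^2/\epsilon^2\rfloor$, provided that $K\ge K_0$. Otherwise $\Delta^2/\epsilon^2$ is bounded by an absolute constant, and the logarithmic term already gives the bound. This proves (a).

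*The term $\Delta^2/\epsilon$.* Take $t=4\gamma$, so that $f^1$ is $\gamma$-informative, and let $N=480R^2/(\rho\tau^2\Delta)$. The gap in Lemma 7 is at least
$$\frac{\tau^2\Delta}{240N}=\frac{c(\rho,\gamma)\,\Delta^2}K.$$
Lemma 5 applies with $K=\lfloor c'(\rho,\gamma)\Delta^2/\epsilon\rfloor$, provided that $K\ge K_0$.

In the remaining case we need only a constant lower bound. Apply Lemma 5 with $K=0$, with constant densities as $f^0$, and with the base instance in the variable $z$ as $f^1$. By (15) the gap is at least $\gamma\ge2\epsilon$, so the exponent is at least $1/6$. This proves (b). □

### 5.4. Hardness for general algorithms

**Assumption 1** (continuous LWE). *Let $\tilde X\sim N(0,I_n)$, let $v$ be a secret uniform unit vector, and let $R=\sqrt{8\pi n}$. Given polynomially many samples $(\tilde X,\theta)$, no polynomial-time algorithm distinguishes the following two cases with constant advantage:*

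- *$\theta=R\,v\cdot\tilde X+Z\pmod{2\pi}$, with fresh noise $Z$ in each sample;*
- *$\theta$ is uniform and independent of $\tilde X$.*

Bruna, Regev, Song and Tang [12] derive this assumption, in a different normalization, from the quantum hardness of approximating worst-case lattice problems within polynomial factors.

**Theorem 3.** *Fix $n_c\ge3$, non-uniform rational priors and $0<\gamma<1/4$. Under Assumption 1, no algorithm running in time $\mathrm{poly}(d,1/\epsilon)$ returns, with probability at least $2/3$ on every $\gamma$-informative instance, polynomial-time computable scores that are $\epsilon$-optimal for $AUC_M$.*

*Proof.* Fix a rational $t\in(4\gamma,1)$, and put $N=n^2$ and $\mu=e^{-(1+N^2+R^2)/2}$. Given a sample $(\tilde X,\theta)$, draw an independent standard normal $X_0$. Give the point $(X_0,\tilde X)$ label $l$ with probability
$$p_l\Big[f_l^0(X_0)+\tau\xi_l\sin(NX_0+\theta)+\tau\zeta_l\big(\cos(NX_0+\theta)-\mu\big)\Big].$$

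If $\theta$ is uniform, the resulting distribution is within $O(\mu)$ of the base instance in total variation. No tuple of scores then has value above $A^0+O(\mu)$.

In the other case we obtain (17), with $z=v\cdot\tilde x$, with $\Xi(z)=e^{-1/2}e^{\mathrm iRz}$, and with $b$ centered by subtracting $\mu$. The conditional means of $a$ and $b$ given $x_0$ are $O(e^{-R^2/2})$. So the instance is $\gamma$-informative for large $n$. The calculation in Lemma 7 applies up to exponentially small errors, with an extra factor $e^{-1}$ in (18). For one sign of $\tau$, the best linear value is therefore at least
$$A^0+cn^{-2}-Cn^{-3},$$
where $c$ and $C$ depend on the priors and on $t$.

For each sign of $\tau$, run the learner with $\epsilon=cn^{-2}/4$, enforcing its time bounds. Estimate the value of each output within $\epsilon/2$ on fresh samples. Accept if either estimate exceeds the explicit number $A^0+\epsilon$. For large $n$, this distinguishes the two cases with constant advantage in polynomial time. □

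## 6. Conclusion and future work

With Gaussian features and fixed non-uniform priors, the SQ exponent of $AUC_M$ grows like $1/\epsilon^2$, while that of $AUC_{macro}$ grows like $\log(1/\epsilon)$. On informative instances, the first grows like $1/\epsilon$ and the second stays bounded. For fixed $\rho$ and $\gamma$, the exponent of $AUC_M$ on these instances stays bounded exactly when $\Delta=O(\sqrt\epsilon)$.

The Gaussian assumption concerns the population as sampled. Resampling the classes to equal size turns $AUC_M$ into $AUC_{macro}$, but it also changes the feature distribution, and our lower bounds show that this does not remove the difficulty. If the class-balanced mixture were Gaussian instead, $AUC_M$ would fall under the case $\Delta=0$.

Three questions remain. First, Algorithm 1 has a dimension-free factor that is exponential in $\mathrm{poly}(1/(\rho\epsilon))$, so it settles the exponent of $d$ without being practical. Second, we have not determined how the constants in Theorem 1(b) depend on $\rho$ and $\gamma$, or whether its lower bound extends to $\gamma\ge1/4$. Third, it is open whether the same laws hold for other feature distributions.
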